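# Optimal Convergence Rate of Unrolled Networks and Pursuit Algorithms for Sparse Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the error of a sparse estimator can decrease with its number of layers or iterations. Unrolled thresholding networks converge linearly, but earlier lower bounds cover only particular architectures. We prove a lower bound for all piecewise linear networks with arbitrary real weights. It also holds for pursuit and Newton-type algorithms that solve linear systems at no cost. For a Gaussian design with $n$ columns and between $Cs\log n$ and $n^{1-\kappa}$ rows, recovering every $s$-sparse vector to accuracy $\epsilon$ with $W\ge n^C$ tests per round takes
$$\Theta\Bigl(1+\frac{\min\{\log(1/\epsilon),\,s\log n\}}{\log W}\Bigr)$$
rounds. For ReLU networks of polynomial width and polynomial oversampling, the best error at depth $L$ is $n^{-\Theta(L)}$ until $L$ is of order $s$, where it drops to $\exp(-W^{\Omega(1)})$. The lower bound extends to the lasso with any fixed regularization constant.

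**Keywords:** Algorithm Unrolling, Sparse Estimation, Lasso, Depth Lower Bounds, Global Convergence

## 1. Introduction

Sparse estimation problems often have to be solved many times with the same design matrix. Since Gregor and LeCun (2010), a popular approach has been to unroll a few iterations of a thresholding algorithm into a network and to train its weights. Suitable weights give an error that decreases geometrically with the depth (Chen et al., 2018; Liu et al., 2019; Colbrook et al., 2022). Super-linear convergence has been obtained with parameters that adapt to the signal (Chen et al., 2021). It has remained unclear whether some network converges super-linearly on all sparse signals at once, or is exact after a few layers.

Three features make this question difficult. The first is the freedom of the weights. A trained network need not resemble any optimization algorithm, so oracle lower bounds do not apply to it.

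The second is the variety of architectures. Skip connections, momentum, and support selection are all in use, and an argument about one recursion says little about another.

The third is the simplicity of the target. The solution map is piecewise linear, so it has no curvature that a ReLU network would fail to reproduce. With unlimited width, two hidden layers represent any continuous piecewise linear function exactly (Brunck et al., 2026).

In this paper, we show that on a Gaussian design no piecewise linear network of polynomial width converges faster than linearly before its depth is comparable to the sparsity. We view a network as a decision tree and construct a ball, centred at the measurement of a sparse vector, on which every decision is constant. Each layer costs a polynomial factor in the radius of the ball and a few nonzero coefficients in its centre. We also construct networks showing that the restriction ends at the depth where this argument runs out of coefficients.

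Section 2 states the problems and reviews the linear rate. Section 3 introduces the decision tree view, and Section 4 lists the methods it covers. The lower and upper bounds are in Section 5. We compare them with earlier work in Section 6 and conclude in Section 7. The longer proofs are in the appendix.

## 2. Sparse estimation problem and unrolled networks

### 2.1 Objective

Fix a design matrix $A\in\mathbb R^{m\times n}$ with columns $a_1,\dots,a_n$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Let $X_s$ be the set of vectors $x\in\mathbb R^n$ with at most $s$ nonzero entries and $\|x\|\le1$. The *error* of an estimator $\Psi:\mathbb R^m\to\mathbb R^n$ is
$$\sup_{x\in X_s}\|\Psi(Ax)-x\|.$$
The estimator may depend on $A$ in any way. We also consider computing the lasso solution
$$\hat w(y)\in\mathop{\rm argmin}_{w\in\mathbb R^n}\Bigl(\tfrac12\|y-Aw\|^2+\lambda\|w\|_1\Bigr)\tag{1}$$
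for a fixed $\lambda>0$.

The design is *Gaussian* if its entries are independent $N(0,1/m)$ variables. The restricted isometry constant $\delta_t$ is the least $\delta$ such that $(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$ for all $t$-sparse $v$. The depth of a network is its number of hidden layers. Logarithms are natural, and $c,C$ denote positive absolute constants unless stated otherwise.

### 2.2 Unrolled soft-thresholding

We first review the linear rate. The following is a restricted isometry version of the argument of Chen et al. (2018). Let $\delta=\delta_{3s}$, $r_t=(2\delta)^t$, $x^0=0$, and
$$x^{t+1}=\mathrm{soft}_{\delta r_t/\sqrt s}\bigl(x^t+A^\top(y-Ax^t)\bigr),$$
where $\mathrm{soft}_\theta(z)=(z-\theta)_+-(-z-\theta)_+$ acts on each entry. Then $L$ iterations form a ReLU network of depth $L$ and width $2n+2m$. For $y=Ax$ with $x\in X_s$,
$$\|x^L-x\|\le(2\delta_{3s})^L.\tag{2}$$

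To see this, let $S$ be the support of $x$. Suppose that $\|x^t-x\|\le r_t$ and that $x^t$ has at most $s$ nonzero entries outside $S$. The argument of the threshold is $x+h$ with $h=(I-A^\top A)(x^t-x)$, and $\|h_{S\cup U}\|\le\delta r_t$ whenever $|U|\le s$. Hence fewer than $s$ entries outside $S$ survive the threshold. The new error is at most $\delta r_t+\sqrt s\cdot\delta r_t/\sqrt s=r_{t+1}$.

## 3. Decision tree view

### 3.1 Solvers

An *$(L,W,D)$-solver*, for integers $L,W,D\ge1$, processes its input $y$ as follows.

1. In each of $L$ rounds, it chooses at most $W$ polynomials of degree at most $D$ and observes their signs at $y$. The choice may depend arbitrarily on the signs seen in earlier rounds.
2. It then chooses a polynomial map of degree at most $D$, depending arbitrarily on all the signs, and outputs its value at $y$.

The coefficients are unrestricted real numbers, and the work of choosing them is not counted.

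### 3.2 A common form of the two problems

Let $b_1,\dots,b_N$ be vectors of norm at most one in a Euclidean space, with $N>s+1$. Some disjoint pairs of indices may be declared *partners*. We call $x\in\mathbb R^N$ *admissible* if $x\ge0$, $\|x\|_1\le1$, at most $s$ entries are nonzero, and no two partners are both nonzero. The task is
$$\text{given }\textstyle\sum_jx_jb_j\text{ with }x\text{ admissible, estimate }x_1.\tag{3}$$
Sparse recovery contains this task with no partners. For the lasso, partners express complementary slackness (Appendix B.2).

## 4. Exemplary instances

### 4.1 Networks

Once the activation pattern of the first $t-1$ layers of a ReLU network is fixed, the pre-activations of layer $t$ are affine in $y$. Thus a network of depth $L$ and width $W$, with any skip connections, is an $(L,W,1)$-solver.

A piecewise linear activation with $h$ breakpoints, continuous or not, replaces $W$ by $hW$. Sorting units, or selecting those of largest magnitude, replaces it by $W^2$. If $g$ layers also multiply pairs of units, we obtain a solver with $D=2^g$.

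### 4.2 Pursuit algorithms

Orthogonal matching pursuit, hard thresholding pursuit, and CoSaMP choose a support by comparing magnitudes and then solve a least squares problem on it (see Foucart and Rauhut, 2013). For a fixed support, the solution is linear in $y$. Each iteration therefore takes $O(1)$ rounds with $W=n^2$ and $D=1$.

### 4.3 Newton-type algorithms

The augmented Lagrangians used for (1) are piecewise quadratic (see Li et al., 2018). For a fixed active set, an exact Newton step is affine in the iterate and in $y$. An Armijo test is a quadratic test, and so is a stopping rule that compares two Euclidean norms. Suppose that the penalty parameters are predetermined and that step sizes come from a fixed list of polynomial length. Then each Newton step takes $O(1)$ rounds with polynomial $W$ and $D=2$.

## 5. Analysis

We prove the lower bound for task (3) in Section 5.1 and verify its assumption in Section 5.2. Upper bounds follow in Section 5.3, and Section 5.4 combines the results. The classical facts that we use are stated as (F1)–(F4) in Appendix A.

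### 5.1 Lower bound

We assume that no direction is nearly orthogonal to almost all of the vectors $b_j$.

**(A1)** There are $\tau\in(0,1]$ and $\rho\in(0,1)$ such that, for every unit vector $u$, at most $\rho(N-s-1)$ indices $j$ satisfy $|\langle u,b_j\rangle|<\tau$.

Define
$$\eta=\frac1{6sW},\qquad k=\Bigl\lceil\frac{\log(1/\eta)}{\log(1/\rho)}\Bigr\rceil,\qquad\beta=\Bigl(\frac{\tau}{2304\,s^8W^2}\Bigr)^D,$$
and suppose throughout this subsection that
$$(L+1)Dk<s.\tag{4}$$

We draw fewer than $s$ indices in sequence, with repetition allowed. Each is uniform among the indices other than $1$, the partner of $1$, and the partners of earlier draws. At least $N-s-1$ indices are always available.

A *block* is a sum $\sum_{i=1}^k\theta_ib_{j_i}$, where $j_1,\dots,j_k$ are the next $k$ draws and the $\theta_i$ are independent and uniform on $[0,1/k]$. The next two lemmas hold conditionally on everything drawn earlier.

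**Lemma 1.** *Under (A1), a block $v$ and a fixed unit vector $u$ satisfy $|\langle u,v\rangle|\ge\tau\eta/(2k)$ with probability at least $1-2\eta$.*

*Proof.* Except with probability $\rho^k\le\eta$, some draw satisfies $|\langle u,b_{j_i}\rangle|\ge\tau$. Condition on everything except its coefficient $\theta_i$. Then $\langle u,v\rangle$ is uniform on an interval of length at least $\tau/k$. It falls in a given interval of length $\tau\eta/k$ with probability at most $\eta$. ∎

A *step* is a vector $v=\frac1{2D}\sum_{l=1}^D\alpha_lv_l$, where $v_1,\dots,v_D$ are successive blocks and $\alpha$ is independent and uniform on $[0,1]^D$. A step uses $Dk$ draws, and its coefficients sum to at most $1/2$.

Write a polynomial of degree at most $D$ as $p(z)=\sum_{j=0}^DT_j(z,\dots,z)$, with $T_j$ symmetric and $j$-linear. Let $\|T_j\|$ be the maximum of $|T_j|$ on unit vectors, and put $\|p\|=\max_j\|T_j\|$. On the unit ball, $|p|\le(D+1)\|p\|$ and $p$ is $D^2\|p\|$-Lipschitz.

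**Lemma 2.** *Under (A1), a step $v$ and a fixed polynomial $p$ of degree at most $D$ satisfy*
$$|p(v)|\ge2D^2\beta\,\|p\|\tag{5}$$
*with probability at least $1-3D\eta$. When (5) holds, the sign of $p$ is constant on the closed ball of radius $\beta$ around $v$.*

*Proof.* We may assume $p\ne0$. Choose $j$ with $\|T_j\|=\|p\|$, and put $t=\tau\eta/(2k)$.

Given $v_1,\dots,v_{l-1}$ with $l\le j$, the form $T'=T_j(v_1,\dots,v_{l-1},\cdot,\dots,\cdot)$ attains its norm at some unit vectors $z_l,\dots,z_j$. Hence $T'(z,z_{l+1},\dots,z_j)=\|T'\|\langle u,z\rangle$ for a unit vector $u$. By Lemma 1, inserting $v_l$ leaves a form of norm at least $t\|T'\|$, except with probability $2\eta$. Therefore, with probability at least $1-2D\eta$,
$$|T_j(v_1,\dots,v_j)|\ge t^j\|p\|.$$

Fix such blocks and regard $g(\alpha)=p(v)$ as a polynomial on $[0,1]^D$. We have
$$\partial_1\cdots\partial_j\,g(0)=j!\,(2D)^{-j}\,T_j(v_1,\dots,v_j).$$
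Applying (F1) once in each of these $j$ variables gives $\max|g|\ge(t/(4D^3))^D\|p\|$. By (F2), $|g(\alpha)|\ge(\eta/(4D))^D\max|g|$ except with probability $\eta$. In that case
$$|p(v)|\ge\Bigl(\frac{\tau\eta^2}{32kD^4}\Bigr)^D\|p\|\ge(2D^2)^D\beta\,\|p\|,$$
where we used $kD^6\le s^6$, which follows from (4). This proves (5).

Since $\|v\|\le1/2$ and $\beta\le1/2$, the ball of radius $\beta$ around $v$ lies in the unit ball. On it, $p$ differs from $p(v)$ by at most $D^2\beta\|p\|$, so its sign does not change. ∎

**Theorem 3.** *Assume (A1) and (4). There is a distribution on admissible vectors under which every $(L,W,D)$-solver for task (3) errs by at least $\beta^{L+1}/2$ with probability at least $1/4$.*

*Proof.* Draw successive steps $v^0,\dots,v^L$, and put $c_t=\sum_{i<t}\beta^iv^i$ and $r=\beta^L$. A fair coin selects the input from
$$c_L+rb_1\qquad\text{and}\qquad c_L+rv^L.$$
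Both have admissible coefficients, by (4), the rule for drawing indices, and $\beta\le1/2$. The correct answers are $r$ and $0$, respectively.

Let $B_t$ be the closed ball of radius $\beta^t$ around $c_t$. These balls are nested. Suppose that the outcomes of the first $t$ rounds are constant on $B_t$, which is trivially true for $t=0$. Then the tests of round $t+1$ are the same throughout $B_t$, and they are determined before $v^t$ is drawn.

Apply Lemma 2 to $z\mapsto p(c_t+\beta^tz)$ for each such test $p$. Except with probability $3DW\eta$, the outcomes of the first $t+1$ rounds are constant on $B_{t+1}$.

If all $L$ stages succeed, the output at $c_L+rz$ is a single polynomial $p(z)$ for $\|z\|\le1$. Apply Lemma 2 once more, to this polynomial and $v^L$. The total failure probability is at most $3D\eta(LW+1)\le1/2$.

Outside the failure event, either the error at the first input is at least $r/2$, or $|p(b_1)|>r/2$. In the latter case $\|p\|\ge r/(2(D+1))$, and the error at the second input is
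$$|p(v^L)|\ge\frac{D^2\beta r}{D+1}\ge\frac{\beta r}2.$$
The coin selects a bad input with probability at least $1/2$. ∎

Note that the distribution depends on the solver only through $L$, $W$, and $D$. The bound therefore also holds for randomized solvers and for networks trained on this distribution.

### 5.2 Validity of assumption (A1)

Gaussian designs satisfy (A1) for both problems of Section 2.1.

**Theorem 4.** *Let $A$ be Gaussian with $\max\{s,C\log n\}\le m\le n/6$. With probability at least $1-3/n$, the following holds for all $L$, $D$, and $W\ge n$. If*
$$3(L+1)D\log W<s\log\frac n{3m},$$
*then every $(L,W,D)$-solver has error at least $W^{-13D(L+1)}$ on $X_s$.*

*Proof.* See Appendix B.1. ∎

**Theorem 5.** *Let $A$ be Gaussian, and let $d$ be an integer with $C\le d\le\min\{n,cm/\log n\}$. With probability at least $1-4/n-2^{-d}$, the following holds for all $\lambda>0$ and $W\ge m$. For every $(L,W,D)$-solver $\Psi$ with $(L+1)D\log W\le cd$, there is an input with $\|y\|\le2\lambda\sqrt d$ such that $\hat w(y)$ is unique and $d$-sparse, and*
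$$\|\Psi(y)-\hat w(y)\|\ge\lambda\,W^{-CD(L+1)}.$$

*Proof.* See Appendix B.2. ∎

Theorem 5 includes tall designs, for which the objective (1) is strongly convex with condition number close to one. The obstruction is thus unrelated to poor conditioning.

An assumption such as (A1) cannot be replaced by restricted isometry. For a prime $q$, take the design of DeVore (2007) with $m=q^2$ and $n=q^3$. Its columns are the indicators of the graphs of polynomials of degree at most two over $\mathbb F_q$, divided by $\sqrt q$. Two columns share at most two positions, so $\delta_t\le2t/q$.

If $4s<q$, more than half of the entries of $Ax$ on the support of $a_j$ equal $x_j/\sqrt q$. Their median gives $x_j$ exactly, as in the majority decoding of Indyk (2008). A sorting network (Batcher, 1968) computes all these medians with polynomial width and depth $O(\log^2n)$. For $s$ proportional to $q$, a Gaussian design of the same size requires depth $\Omega(n^{1/3})$ at polynomial width, by Theorem 4.

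### 5.3 Upper bounds

For the upper bounds we assume the following.

**(A2)** $m\le n$ and $\delta_{86s}\le1/4$.

For $T\subseteq\{1,\dots,n\}$, let $\hat x_T$ be the least squares solution supported on $T$, and put $F(T)=\|y-A\hat x_T\|^2$. Fix an integer $k$ with $1\le k\le s$, now a free parameter, and a tolerance $\xi\ge0$. Starting from $T_0=\emptyset$, we add at most $k$ indices per round so that
$$F(T_{t+1})\le\Bigl(1+\frac1{6s}\Bigr)\max\Bigl\{\min_{|K|\le k}F(T_t\cup K),\ \xi\Bigr\}.\tag{6}$$
The next lemma is a block analogue of the result of Zhang (2011) for orthogonal matching pursuit.

**Lemma 6.** *Let $\delta_{86s}\le1/3$ and $y=Ax+e$ with $x$ $s$-sparse. After $R=\lfloor84s/k\rfloor+1$ rounds satisfying (6),*
$$\|\hat x_{T_R}-x\|^2\le75\,(\|e\|^2+\xi).$$

*Proof.* See Appendix B.3. ∎

**Theorem 7.** *Assume (A2) and $W\ge m$. There is an $(L,W,1)$-solver with error at most $(5m^{3/2}/W)^L$. For $1\le k\le s$, there is a $(\lfloor84s/k\rfloor+1,\,4n^{2k},\,2)$-solver with error zero.*

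*Proof.* For the first claim, suppose that the signs seen so far determine $x^t\in X_s$ with $\|x^t-x\|\le r$. Initially $x^0=0$ and $r=1$. Each entry of $y-Ax^t$ lies in $[-2r,2r]$, and $\lfloor W/m\rfloor$ tests locate it in an interval of length at most $4rm/W$. Choose any $x^{t+1}\in X_s$ whose measurements lie in the resulting box. Then $\|A(x^{t+1}-x)\|\le4rm^{3/2}/W$, and (A2) gives $\|x^{t+1}-x\|\le5rm^{3/2}/W$.

For the second claim, there are at most $2n^k$ candidates in (6), and comparing two of them is a quadratic test. Apply Lemma 6 with $e=0$ and $\xi=0$. ∎

A ReLU network is continuous and cannot multiply two real inputs. It can still carry out a round of (6) in constant depth, because (6) requires only a coarse relative accuracy.

**Theorem 8.** *Assume (A2), and let $1\le k\le s$ and $0<\epsilon\le1/2$. There is a ReLU network $\Psi$ of depth $O(s/k)$ and width $(n^k\log(2/\epsilon))^{O(1)}$ such that*
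$$\|\Psi(Ax+e)-x\|\le18\|e\|+\epsilon\qquad(x\in X_s,\ \|e\|\le1).$$

*Proof.* See Appendix B.4. ∎

### 5.4 The optimal rate

Let $L_{\rm sol}(W,\epsilon)$ be the least $L\ge1$ for which an $(L,W,2)$-solver has error at most $\epsilon$. Define $L_{\rm net}(W,\epsilon)$ in the same way for ReLU networks of width $W$.

**Theorem 9.** *Fix $\kappa\in(0,1)$, and let the constants $c,C$ depend on $\kappa$. Let $A$ be Gaussian with $Cs\log n\le m\le n^{1-\kappa}$. With probability tending to one as $n\to\infty$, the following holds for all $W\ge n^C$ and $0\le\epsilon\le1/2$, where*
$$\Lambda=1+\frac{\min\{\log(1/\epsilon),\,s\log n\}}{\log W}.$$

*(a) We have $c\Lambda\le L_{\rm sol}(W,\epsilon)\le C\Lambda$ and $L_{\rm net}(W,\epsilon)\ge c\Lambda$.*

*(b) If $\epsilon>0$ and $W\ge(n\log(2/\epsilon))^C$, then*
$$L_{\rm net}(W,\epsilon)\le C\Bigl(1+\min\Bigl\{\frac{\log(1/\epsilon)}{\log\bigl(m/(s\log n)\bigr)},\ \frac{s\log n}{\log W}\Bigr\}\Bigr).$$

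*Proof.* By Theorem 4 with $D=2$, error at most $\epsilon$ implies either $6(L+1)\log W\ge s\log(n/(3m))$ or $26(L+1)\log W\ge\log(1/\epsilon)$. For large $n$ we have $\log(n/(3m))\ge(\kappa/2)\log n$. This gives the lower bounds, because networks are solvers.

By (F3), assumption (A2) holds and $2\delta_{3s}\le(s\log n/m)^{1/4}$. Take $k=\min\{s,\lfloor c'\log W/\log n\rfloor\}$ for a small absolute constant $c'$, and take $C$ large enough that $k\ge1$. Theorem 7 then gives the upper bound in (a). Inequality (2) and Theorem 8 give (b). ∎

The two bounds on $L_{\rm net}$ agree up to a constant in two regimes.

- **High accuracy.** If $\epsilon\le n^{-s}$, the optimal depth is $\Theta(1+s\log n/\log W)$ at every width allowed in (b).
- **Polynomial width and oversampling.** If $W$ is a sufficiently large fixed power of $n$ and $m\ge sn^\kappa$, the best error at depth $L$ is $n^{-\Theta(L)}$ until $L$ reaches a small multiple of $s$. At a large multiple of $s$ it is at most $\exp(-W^{\Omega(1)})$.

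In the second regime, plain unrolled soft-thresholding is optimal below the transition among all ReLU networks, up to a constant factor in the depth.

Note also that a guarantee $\|\Psi(Ax+e)-x\|\le C'\|e\|$ for all $e$, with any finite $C'$, forces error zero on $X_s$. With polynomially many tests per round, it therefore requires $\Omega(s)$ rounds.

## 6. Previous studies

Earlier work falls into two groups: the analysis of particular estimators, and lower bounds for general models of computation. Table 1 summarizes the results closest to ours.

| Study | Estimators | Result |
|---|---|---|
| Chen et al. (2018); Colbrook et al. (2022) | particular unrolled networks | geometric upper bound |
| Zhang (2011); Bouchot et al. (2016) | particular pursuit algorithms | exact after $O(s)$ iterations |
| Liu et al. (2019) | one recursion with constrained parameters | geometric lower bound |
| Bamberger et al. (2023) | ReLU networks without biases | one hidden layer fails; two can approximate |
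| Theorem 9 | all solvers of degree two | $\Theta(\Lambda)$ rounds |

*Table 1: Bounds on the depth or the number of iterations for sparse recovery.*

### 6.1 Unrolled networks and pursuit algorithms

The closest lower bound that we know is that of Liu et al. (2019). It concerns the learned soft-thresholding recursion under conditions on its weights and thresholds. Theorem 4 allows any piecewise linear architecture and any weights. In exchange, it uses signals whose coefficients have widely different sizes.

There is no conflict with the super-linear convergence in Chen et al. (2021) or with the local theory of Newton methods. Such statements describe a fixed instance, for which the fast phase may begin late. Our bounds show how late it must begin on some instances.

Zhang (2011) and Bouchot et al. (2016) proved that $O(s)$ iterations of particular pursuit algorithms suffice for exact recovery. In the range of Theorem 9, this order is optimal for every algorithm in Section 4 with polynomial $W$ and bounded $D$, however many indices it changes per iteration.

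### 6.2 Lower bounds for general models

Depth lower bounds are often proved by counting breakpoints along a line, as in Mulmuley (1999) for parallel algorithms and Telgarsky (2016) for networks. The lasso path can have exponentially many breakpoints (Mairal and Yu, 2012), but that construction uses a special design. For sparse recovery the count gives nothing, because the decoder is affine on every line consisting of measurements of $s$-sparse vectors.

Superposing sparse vectors on geometric scales is a known device. Do Ba et al. (2010) used it to bound the number of measurements, and the iteration count of Needell and Tropp (2009) depends on the number of scales in the signal. Theorem 3 uses one scale for each round of an arbitrary solver.

## 7. Conclusion

We have determined, up to constant factors, the number of rounds needed for sparse recovery on Gaussian designs with $Cs\log n\le m\le n^{1-\kappa}$. The model contains piecewise linear networks and the usual pursuit algorithms. At polynomial width, convergence is at best linear for a number of rounds proportional to the sparsity. A corresponding lower bound holds for the lasso.

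Three questions remain. Outside the two regimes of Section 5.4, our bounds for ReLU networks can differ by a factor of up to $\log W$. We have not matched the lasso bound of Theorem 5 with an upper bound. Finally, smooth activations and division by input-dependent quantities lie outside the model.

## Appendix A. Preliminaries

**(F1) Markov's inequality.** A univariate polynomial $g$ of degree at most $D$ satisfies $\max_{[0,1]}|g'|\le2D^2\max_{[0,1]}|g|$.

**(F2)** (Brudnyi and Ganzburg, 1973.) Let $g$ be a polynomial of degree at most $D$ on $\mathbb R^d$, and let $E\subseteq[0,1]^d$ have measure $|E|>0$. Then $\max_{[0,1]^d}|g|\le(4d/|E|)^D\sup_E|g|$.

**(F3)** (Foucart and Rauhut, 2013, Theorem 9.2.) If $A$ is Gaussian, $0<\delta<1$, and $m\ge C\delta^{-2}t\log n$, then $\delta_t\le\delta$ with probability at least $1-2/n$.

**(F4)** (Hesse et al., 2002.) Iterated addition, iterated multiplication, division with remainder, and comparison of binary integers have threshold circuits of constant depth and polynomial size.

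We also need a standard net estimate.

**Lemma 10.** *Let $V\subseteq\mathbb R^m$ be a fixed subspace of dimension at most $p$, let $a_1,\dots,a_N$ be independent $N(0,I/m)$ vectors, and let $0<t\le1$. Consider the event that all $\|a_j\|\le2$ and some unit $h\in V$ has $|\langle h,a_j\rangle|\le t$ for at least $q$ indices. Its probability is at most*
$$(5/t)^p\binom Nq(2t\sqrt m)^q.$$

*Proof.* The unit sphere of $V$ has a $(t/2)$-net of size at most $(5/t)^p$. On the event, some net point has $q$ inner products of magnitude at most $2t$. For a fixed unit vector, each inner product is this small with probability at most $2t\sqrt m$, independently. Take a union bound. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 4

By (F3), all $\|a_j\|\le2$ except with probability $2/n$. Apply Lemma 10 with $p=m$, $N=n$, $q=2m$, and $t=n^{-2}$. Its bound is at most
$$\Bigl(5n^2\cdot\frac{e^2n^2}{4m^2}\cdot\frac{4m}{n^4}\Bigr)^m=\Bigl(\frac{5e^2}m\Bigr)^m\le\frac1n.$$

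Outside these events, the vectors $b_j=a_j/2$ satisfy (A1) with $\tau=1/(2n^2)$ and $\rho=3m/n$, because $n-s-1\ge2n/3$. Since $6sW\le W^2$, we have $k\le3\log W/\log(n/(3m))$, so (4) holds.

Admissible vectors belong to $X_s$, and rescaling the input preserves the class of solvers. Apply Theorem 3 to the first output coordinate. The error is at least
$$\tfrac12\,(4608\,n^{10}W^2)^{-D(L+1)}\ge W^{-13D(L+1)},$$
where we used $W\ge n\ge9216$, which holds for large $C$. ∎

### B.2 Proof of Theorem 5

Let $B$ consist of the first $d$ columns of $A$, and put $G=B^\top B$. By (F3), except with probability $2/n$, the eigenvalues of $G$ lie in $[1/2,3/2]$ and all $\|a_j\|\le2$.

Given $B$ with these eigenvalue bounds, $a_j^\top BG^{-1}\mathbf 1$ for $j>d$ is a centred Gaussian with variance at most $2d/m$. For small $c$, all these variables have magnitude at most $1/2$, except with probability $2/n$.

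*Reduction to task (3).* In $\mathbb R^d$, define $b_j=Ge_j/2$ and $b_{d+j}=-e_j$ for $j\le d$, and declare $j$ and $d+j$ partners. Put $s=\lfloor d/25\rfloor$. An admissible vector has the form $(u,v)$, where $u,v\ge0$ have disjoint supports and $\|u\|_1+\|v\|_1\le1$. Its input in task (3) is $z=Gu/2-v$. Set
$$y(z)=\lambda BG^{-1}(\mathbf 1+z/6),$$
so that $\|y(z)\|\le2\lambda\sqrt d$.

We claim that $\hat w(y(z))=(\lambda u/12,\,0)$. The residual of this vector is $\lambda BG^{-1}(\mathbf 1-v/6)$. For $j\le d$, its inner product with $a_j$ is $\lambda(1-v_j/6)$. This lies in $[0,\lambda]$ and equals $\lambda$ when $u_j>0$. For $j>d$, the inner product has magnitude at most $\lambda(1/2+2\sqrt2/6)<\lambda$. These are the optimality conditions of (1).

All minimizers have the same residual, so all are supported on the first $d$ indices. Since $B$ is injective, the minimizer is unique. Hence $z\mapsto12\,\Psi_1(y(z))/\lambda$ is an $(L,W,D)$-solver for task (3).

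*Verification of (A1).* Put $\tau=1/(8m\sqrt d)$. Suppose that a unit vector $g$ has $|\langle g,b_j\rangle|<\tau$ for more than $1.9d$ indices. Then $J=\{j:|g_j|\ge\tau\}$ has fewer than $0.1d$ elements, and more than $0.8d$ indices $j\le d$ outside $J$ satisfy $|(Gg)_j|<2\tau$. Since $\|g-g_J\|\le\tau\sqrt d$, these indices satisfy
$$|a_j^\top Bg_J|\le2\tau+\tfrac32\tau\sqrt d\le4\tau\sqrt d.$$
Also $\|Bg_J\|\ge1/2$. Thus some unit vector in the span of $\{a_i:i\in J\}$ has inner product of magnitude at most $1/m$ with more than $0.8d$ of the other columns of $B$.

For each fixed $J$, those columns are independent of the span. Lemma 10 and a union bound over $J$ bound the probability of this event by
$$4^d\,(5m)^{0.1d}\,(2/\sqrt m)^{0.8d}\le(9m^{-0.3})^d\le2^{-d}.$$

For $d\ge100$ we have $2d-s-1\ge1.95d$, so (A1) holds with $\rho=38/39$. Now $k=O(\log W)$, and (4) holds for small $c$. Theorem 3 gives an error of at least $\lambda\beta^{L+1}/24\ge\lambda W^{-CD(L+1)}$. ∎

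### B.3 Proof of Lemma 6

Every set below has at most $86s$ elements, even after adding the support of $x$. Restricted isometry gives
$$F(T)\le3\|x_{T^c}\|^2+2\|e\|^2,\qquad\|x_{T^c}\|^2\le\|\hat x_T-x\|^2\le3F(T)+3\|e\|^2.\tag{7}$$

For $K$ disjoint from $T$, we have $F(T)-F(T\cup K)=g_K^\top H_K^{-1}g_K$. Here $g=A^\top(y-A\hat x_T)$, and $H_K$ is the Gram matrix of the columns in $K$ after projecting out those in $T$. The eigenvalues of $H_K$ lie in $[2/3,4/3]$. Therefore, if a set $U$ disjoint from $T$ is partitioned into $K_1,\dots,K_q$, then
$$\sum_{l=1}^q\bigl(F(T)-F(T\cup K_l)\bigr)\ge\tfrac34\|g_U\|^2\ge\tfrac12\bigl(F(T)-F(T\cup U)\bigr).\tag{8}$$
This is the weak submodularity argument of Das and Kempe (2011).

Put $\nu=\|e\|^2+\xi$ and $f_t=F(T_t)$. The sequence $f_t$ is nonincreasing. By (7), it suffices to show that $f_R\le24\nu$. Suppose otherwise.

Order the entries of $x$ by decreasing magnitude, and let $\mu_i$ be the sum of their squares after deleting the first $i$. Thus $\mu_s=0$.

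Fix $t<R$, and let $i$ be least with $\mu_i\le f_{t+1}/12$. Let $U$ be the set of indices among the first $i$ that are missing from $T_t$, and put $M_t=|U|$. By (7),
$$F(T_t\cup U)\le3\mu_i+2\|e\|^2\le f_{t+1}/3.$$
Since $f_{t+1}>24\xi$, the maximum in (6) is attained by its first term. The last display then forces $M_t>k$.

Partition $U$ into $q=\lceil M_t/k\rceil\le\min\{s,\,2M_t/k\}$ sets of size at most $k$. By (6) and (8),
$$f_{t+1}\le\Bigl(1+\frac1{6s}\Bigr)\Bigl(1-\frac1{3q}\Bigr)f_t\le\Bigl(1-\frac1{6q}\Bigr)f_t.$$
Writing $\Delta_t=\min\{1,\log(f_t/f_{t+1})\}$, we obtain
$$M_t\Delta_t\ge k/12.\tag{9}$$

Next, $\mu_{i-M_t}-\mu_i$ is the sum of the $M_t$ smallest squares among the first $i$ entries. It is therefore at most $\|x_U\|^2$, which is at most $4f_t$ by (7). Hence the $M_t$ values $j=i-M_t,\dots,i-1$ all satisfy
$$f_{t+1}/12<\mu_j\le5f_t.\tag{10}$$

For a fixed $j\in\{0,\dots,s-1\}$, the rounds satisfying (10) are consecutive. Except in the first and last of them, both $f_t$ and $f_{t+1}$ lie in $[\mu_j/5,\,12\mu_j]$. The sum of $\Delta_t$ over these rounds is thus at most $2+\log60<7$.

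Summing (9) over $t<R$ gives $Rk/12\le7s$, which contradicts the choice of $R$. ∎

### B.4 Proof of Theorem 8

Put $\sigma=\epsilon/100$. Round $A$ to a matrix $\tilde A$ with entries in $2^{-b}\mathbb Z$ and $\|A-\tilde A\|\le\sigma$, where $b=O(\log(n/\epsilon))$. Then $\tilde A$ has $\delta_{86s}\le1/3$.

We will use shifted inputs $y'=Ax+e+\zeta$ with $\|\zeta\|\le\sigma$. They satisfy $\|y'\|\le3$ and $\|y'-\tilde Ax\|\le\|e\|+2\sigma$. In this proof, $F$ refers to $\tilde A$ and $y'$. We first allow threshold units as well as ReLUs, and we remove them afterwards.

*Exact linear algebra.* Let $G=4^b\tilde A^\top\tilde A$, an integer matrix. Let $d_T$ be its principal minor on $T$, with $d_\emptyset=1$. Let $J_T$ be the inverse of that principal submatrix, padded with zeros to size $n\times n$.

The network carries $y'$ and the bits of $T$, $d_T$, and $d_TJ_T$. The last two consist of integers with $\mathrm{poly}(n,b)$ bits. For $K$ disjoint from $T$, let $V$ consist of the columns of $I-J_TG$ indexed by $K$, and put $H=V^\top GV$. Block inversion gives
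$$d_{T\cup K}=d_T\det H,\qquad J_{T\cup K}=J_T+VH^{-1}V^\top.$$

For $|K|\le k$, the determinant and the cofactors of $H$ are sums of at most $k!\le n^k$ products. After clearing denominators, (F4) computes these updates for all $K$ in parallel, with constant depth and size $(n^kb)^{O(1)}$. Candidates that meet $T$ are discarded. In the same way we obtain, rounded to $O(b)$ bits, the pseudo-inverse of $\tilde A_{T\cup K}$ and the projector $P_K$ onto the orthogonal complement of its range.

*Multiplication by bits.* For $z\in[-3,3]$ and $\chi\in\{0,1\}$,
$$\chi z=\bigl(z+3-6(1-\chi)\bigr)_+-3\chi.$$
Hence one ReLU layer applies a matrix, given by its bits, to the real vector $y'$.

*Selection.* Put $\theta=1/(30s)$, and let $Q_K$ be the rounded projector. Compare the magnitude of each entry of $Q_Ky'$ with all grid values $\theta_0(1+\theta)^l\le4$, $l\ge0$. Round it down to a grid value or to zero, and call the resulting vector $z_K$.

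Choose $\theta_0$ and the precision so that $3\|Q_K-P_K\|+\sqrt m\,\theta_0\le\theta\sigma/3$. The grid then has $O(sb)$ points, and
$$\|z_K\|-\frac{\theta\sigma}3\le\sqrt{F(T\cup K)}\le(1+\theta)\|z_K\|+\frac{\theta\sigma}3.$$

Using (F4), select the first $K$ that minimizes $\|z_K\|^2$. For this choice,
$$\sqrt{F(T\cup K)}\le(1+2\theta)\max\Bigl\{\min_{|K'|\le k}\sqrt{F(T\cup K')},\ \sigma\Bigr\}.$$
Since $(1+2\theta)^2\le1+1/(6s)$, this is (6) with $\xi=\sigma^2$.

Each round has constant depth. After $R$ rounds, apply the rounded pseudo-inverse to $y'$, with rounding error at most $\sigma$, and clip each entry to $[-1,1]$. By Lemma 6, the output has error at most
$$E:=9\|e\|+28\sigma.$$

*Removal of threshold units.* Let $\phi(t)=t_+-(t-1)_+$. A Boolean threshold gate with integer weights is computed exactly by $\phi$ on Boolean inputs. Each remaining comparison tests $h(y')\ge0$, where $h$ is affine and depends on the current bits. Over all runs, these functions form a finite family $\mathcal H$. None is identically zero, because the grid values are positive.

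Replace each comparison by $\phi(h(y')/\omega)$ for a small $\omega>0$. By induction on the layers, the output is unchanged whenever $|h(y')|\ge\omega$ for all $h\in\mathcal H$. The constant members of $\mathcal H$ satisfy this once $\omega$ is small.

To handle all inputs, we take a median of shifted copies, a device used in a different form by Lu et al. (2021). Run $4m+1$ copies on $y+\zeta_1,\dots,y+\zeta_{4m+1}$, where $y=Ax+e$.

Consider distinct copies $r_0,\dots,r_m$ and nonconstant $h_0,\dots,h_m\in\mathcal H$. Their gradients satisfy a nontrivial relation $\sum_i\gamma_i\nabla h_i=0$. The sum $\sum_i\gamma_ih_i(y+\zeta_{r_i})$ is then independent of $y$ and is a nonconstant affine function of the shifts. Fix one such relation for each of the finitely many choices. Generic shifts of norm at most $\sigma$ make all the resulting sums nonzero.

For small enough $\omega$, it follows that at every $y$ at most $m$ copies have $|h(y+\zeta_r)|<\omega$ for some $h\in\mathcal H$. All other copies have error at most $E$; call them good.

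In each coordinate, at least $2m+1$ copies err by at least as much as the median, and at least $m+1$ of these are good. Summing over coordinates, the coordinatewise median has squared error at most $(4m+1)E^2/(m+1)\le4E^2$.

*The median in constant depth.* Rescale the values in one coordinate to $z_1,\dots,z_{4m+1}\in[0,1]$. For $\omega'>0$, define
$$g_r=\min_{\pm}\ \phi\Bigl(\sum_{r'}\phi\Bigl(1\pm\frac{z_r-z_{r'}}{\omega'}\Bigr)-2m\Bigr),\qquad\Gamma_r=g_1+\dots+g_r,\qquad\Gamma_0=0.$$
If $z_r$ is the median, then $g_r=1$. If $g_r>0$, then at least $2m+1$ values lie below $z_r+\omega'$ and at least $2m+1$ lie above $z_r-\omega'$. In that case $z_r$ is within $\omega'$ of the median.

The network outputs
$$\sum_r\bigl(\min\{z_r,\Gamma_r\}-\min\{z_r,\Gamma_{r-1}\}\bigr).$$
Terms with $g_r=0$ vanish. With the $\Gamma_r$ held fixed, each term is nondecreasing in $z_r$. If the remaining $z_r$ are replaced by a common value in $[0,1]$, the sum telescopes to that value, because $\Gamma_{4m+1}\ge1$. The output is therefore within $\omega'$ of the median.

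This step needs constant depth and $O(m^2)$ ReLUs per coordinate. Take $\omega'=\sigma/(2\sqrt n)$ and undo the rescaling. The total error is at most $2E+\sigma\le18\|e\|+\epsilon$. ∎

## References

S. Bamberger, R. Heckel, and F. Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836, 2023.

K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

J.-L. Bouchot, S. Foucart, and P. Hitczenko. Hard thresholding pursuit algorithms: number of iterations. *Applied and Computational Harmonic Analysis*, 2016.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 1973.

F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

X. Chen, J. Liu, Z. Wang, and W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.

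X. Chen, J. Liu, Z. Wang, and W. Yin. Hyperparameter tuning is all you need for LISTA. *NeurIPS*, 2021.

M. J. Colbrook, V. Antun, and A. C. Hansen. The difficulty of computing stable and accurate neural networks: on the barriers of deep learning and Smale's 18th problem. *PNAS*, 2022.

A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

R. A. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 2007.

K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences*, 2002.

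P. Indyk. Explicit constructions for compressed sensing of sparse signals. *SODA*, 2008.

X. Li, D. Sun, and K.-C. Toh. A highly efficient semismooth Newton augmented Lagrangian method for solving Lasso problems. *SIAM Journal on Optimization*, 2018.

J. Liu, X. Chen, Z. Wang, and W. Yin. ALISTA: analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 2021.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing*, 1999.

D. Needell and J. A. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 2009.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

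T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 2011.
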